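# A short proof of the mistake bound for the Closure Algorithm with malicious noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Cesa-Bianchi showed that their Extended Closure Algorithm learns an intersection-closed class with at most $m+(d+1)K$ mistakes. Here $K$ counts the corrupted labels, $m$ is the noise-free mistake bound of the Closure Algorithm, and $d$ bounds the size of a basis. We give a short proof by assigning weight $1$ to the points of the target and weight $-d$ to all other points. We also show that their definition of $d$ needs a correction when the hypothesis class is larger than the target class. Alternatively, their definition can be kept if one line of the algorithm is changed.

## 1. Introduction

An on-line learner [1,9] predicts the labels of instances one at a time and is charged for each wrong prediction. With malicious noise, up to $K$ of the labels may disagree with the target concept, in places chosen by an adversary.

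Without noise, an intersection-closed class can be learned by the Closure Algorithm [7,8,10], which predicts with the smallest concept containing the positive examples seen so far. Auer and Cesa-Bianchi [4] made it robust by deleting a basis of the stored examples after each mistake on a negative example. Their main result [4, theorem 3.3] is that each noisy label then costs at most $d+1$ additional mistakes. Auer treated rectangles [2] and nested differences [3] under adversarial noise, and Dmitriev et al. [6] recently used the Closure Algorithm against an adversary who replays the learner's old predictions.

The proof in [4], the simplest earlier one we know, has two parts. An induction over the trials builds a chain of sets, and repairs it after each deletion, to show that at most $m$ stored examples are correct. The history of the run is then split into surviving and discarded examples, the noise is divided between the two, and groups of discarded examples are charged to distinct noisy trials.

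We replace the induction by one look at the final state, and the charging scheme by one number, the weight of the state. A mistake raises this weight by at least $1$ if its label is correct, and lowers it by at most $d$ otherwise. Since the weight starts at $0$ and ends at no more than $m$, the bound follows.

Two facts that we reprove come from [4]: the bound on the number of correct stored examples, and the observation that a basis refuted by a correct label contains a point outside the target. Potential functions are a standard tool of amortized analysis [11]. We have not seen this particular one used before, although we know [2,3] only from their abstracts. No outside result is assumed below.

Section 3 contains the whole proof. It gives the theorem exactly as printed in [4] when the target and hypothesis classes coincide, and it gives the bound in terms of the VC-dimension in all cases. When the classes differ, the printed value of $d$ can be too small, and we prove the theorem with a corrected value. Section 4 gives a two-point counterexample to the printed statement and a variant of the algorithm that satisfies it in full generality.

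## 2. Notation and basic facts

Concepts are subsets of a domain $X$, identified with their characteristic functions. We fix a target class $\mathcal C$ and a hypothesis class $\mathcal H\supseteq\mathcal C$. On each trial the learner announces some $H\in\mathcal H$ and receives an example $(x,\ell)\in X\times\{0,1\}$. The trial is a *mistake* if $H(x)\ne\ell$. Relative to a target $C$, the label is *correct* if $\ell=C(x)$ and *noisy* otherwise.

As in [4], $\mathrm{MB}(A,\mathcal C,\mathcal H,K)$ is the supremum of the number of mistakes of learner $A$ over all $C\in\mathcal C$ and all finite sequences with at most $K$ noisy labels. We omit $K$ when it is $0$.

The *closure* $\mathrm{Cl}(S)$ of $S\subseteq X$ is the intersection of the members of $\mathcal H$ containing $S$, or $X$ if there are none. Thus $\mathrm{Cl}$ is monotone, $S\subseteq\mathrm{Cl}(S)$, and

$$
S\subseteq H\in\mathcal H\quad\Longrightarrow\quad \mathrm{Cl}(S)\subseteq H. \tag{1}
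$$

Throughout, $\mathcal H$ is *intersection-closed*, meaning that $\mathrm{Cl}(S)\in\mathcal H$ for every finite $S$.

A *basis operator* assigns to each $S$ a subset $\mathrm{Bas}(S)\subseteq S$ with the same closure as $S$. It is *minimal* if this subset always has the least possible cardinality. We put

$$
D(n)=\sup\{|\mathrm{Bas}(S)| : S\subseteq X \text{ finite},\ |S|\le n\}.
$$

A set $B$ is *shattered* if each of its subsets equals $B\cap H$ for some $H\in\mathcal H$. The *VC-dimension* of $\mathcal H$ is the supremum of the sizes of finite shattered sets. The following standard fact is credited in [4] to Boucheron [5] and Natarajan [10].

**Lemma 2.1.** If $\mathrm{Bas}$ is minimal, then every $D(n)$ is at most the VC-dimension of $\mathcal H$.

*Proof.* Let $B=\mathrm{Bas}(S)$ with $S$ finite. No $b\in B$ lies in $\mathrm{Cl}(B\setminus\{b\})$, since otherwise $B\setminus\{b\}$ would be a smaller set with the same closure. By monotonicity, $B\cap\mathrm{Cl}(A)=A$ for every $A\subseteq B$, so $B$ is shattered. □

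## 3. A mistake bound for the Extended Closure Algorithm

The algorithm of [4] is shown in figure 1. The ordinary Closure Algorithm CA is the same without the deletion rule.

> **Algorithm XCA.** Start with the state $S:=\emptyset$. On each trial announce $\mathrm{Cl}(S)$. Change $S$ only after a mistake:
>
> - *Insertion.* After a mistake on $(x,1)$, set $S:=S\cup\{x\}$.
> - *Deletion.* After a mistake on $(x,0)$, set $S:=S\setminus\mathrm{Bas}(S)$.

Figure 1. The Extended Closure Algorithm of Auer and Cesa-Bianchi.

Write $m=\mathrm{MB}(\mathrm{CA},\mathcal C,\mathcal H)$, which we may assume to be finite, and $m_{\mathcal H}=\mathrm{MB}(\mathrm{CA},\mathcal H,\mathcal H)$.

**Theorem 3.1.** Let $\mathcal C\subseteq\mathcal H$ with $\mathcal H$ intersection-closed, let $\mathrm{Bas}$ be any basis operator, and let $K\ge0$. If every basis deleted by XCA has at most $d$ points, then

$$
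\mathrm{MB}(\mathrm{XCA},\mathcal C,\mathcal H,K)\le m+(d+1)K.
$$

One can always take $d=D(m_{\mathcal H})$, which for minimal $\mathrm{Bas}$ is at most the VC-dimension of $\mathcal H$.

Call a set *reachable* if it arises from $\emptyset$ by finitely many steps, each of which deletes some points or inserts one point lying outside the closure of the current set. Every state of XCA is reachable.

**Lemma 3.2.** If $S$ is reachable, then $|S\cap C|\le m$ for all $C\in\mathcal C$, and $|S|\le m_{\mathcal H}$.

*Proof.* List $S\cap C$ as $y_1,\dots,y_r$ in order of last insertion. When $y_i$ was last inserted, $y_1,\dots,y_{i-1}$ were all present, so $y_i\notin\mathrm{Cl}(\{y_1,\dots,y_{i-1}\})$. Hence CA errs on every term of the noise-free sequence $(y_1,1),\dots,(y_r,1)$, and $r\le m$. The second claim is the case $\mathcal C=\mathcal H$, $C=\mathrm{Cl}(S)$. □

*Proof of theorem 3.1.* The last sentence of the theorem follows from lemmas 3.2 and 2.1. For the bound, fix a target $C\in\mathcal C$ and define the weight of a finite set $A$ by

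$$
w(A)=|A\cap C|-d\,|A\setminus C|.
$$

*A mistake on a noisy label lowers $w(S)$ by at most $d$.* It inserts one point of weight $-d$, or deletes at most $d$ points of weight at most $1$ each.

*A mistake on a correct label raises $w(S)$ by at least $1$.* An insertion adds a new point of $C$. A deletion removes a basis $B$ whose closure contains the current instance $x\notin C$. By (1), some point of $B$ lies outside $C$, so $w(B)\le(d-1)-d=-1$.

Initially $w(S)=0$. After $M$ mistakes, of which $k\le K$ were on noisy labels, lemma 3.2 gives

$$
(M-k)-dk\;\le\; w(S)\;\le\;|S\cap C|\;\le\; m. \tag{2}
$$

Hence $M\le m+(d+1)K$. □

## 4. The choice of the parameter $d$

Theorem 3.3 of [4] is stated with $d=D(m)$. This equals $D(m_{\mathcal H})$ whenever $m=m_{\mathcal H}$, and in particular when $\mathcal C=\mathcal H$, the case announced in the abstract of [4].

The proof in [4], like ours, uses that every deleted basis has at most $d$ points. However, a state may hold noisy points in addition to $m$ correct ones, so its basis can have more than $D(m)$ points. The following example shows that this affects the statement itself.

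**Example 4.1.** Let $X=\{a,b\}$, $\mathcal H=2^X$ and $\mathcal C=\{\{a\}\}$. Every set is its own closure, so the identity is the only basis operator, and it is minimal. We have $m=D(m)=1$, and the printed bound is $1+2K$.

Present the three examples $(a,1),(b,1),(b,0)$ in this order $K$ times, and then present $(a,1)$. Only the $K$ copies of $(b,1)$ are noisy. The state cycles through $\emptyset,\{a\},\{a,b\}$, and XCA errs on all $1+3K$ trials. So the printed bound fails for every $K\ge1$, while theorem 3.1, with $d=D(m_{\mathcal H})=2$, holds with equality.

The correction does not harm the application to parity functions in [4, corollary 5.5], where $\mathcal C\ne\mathcal H$. There $\mathcal H$ consists of the subspaces of $\{0,1\}^n$, so $m\le m_{\mathcal H}=n$, and theorem 3.1 gives the stated bound $n+(n+1)K$.

One can also keep $d=D(m)$ and adjust the algorithm. Let $\mathrm{XCA}_m$ act like XCA, except that when $|S|=m$ it answers *every* mistake by deleting $\mathrm{Bas}(S)$.

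**Corollary 4.2.** For all $\mathcal C\subseteq\mathcal H$ with $\mathcal H$ intersection-closed, all basis operators and all $K\ge0$,

$$
\mathrm{MB}(\mathrm{XCA}_m,\mathcal C,\mathcal H,K)\le m+(D(m)+1)K.
$$

*Proof.* All states are reachable and have at most $m$ points, so deleted bases have at most $d=D(m)$ points. The proof of theorem 3.1 applies, with one new case: a mistake on a correctly labeled example $(x,1)$ deletes $B=\mathrm{Bas}(S)$, where $|S|=m$. If $B\subseteq C$, then $S\subseteq\mathrm{Cl}(B)\subseteq C$ by (1). The set $S\cup\{x\}$ is then reachable and consists of $m+1$ points of $C$, contradicting lemma 3.2. So again some point of $B$ lies outside $C$ and $w(B)\le-1$, and (2) follows as before. □

When $m=m_{\mathcal H}$, lemma 3.2 shows that XCA never inserts into a state of size $m$, so the two algorithms coincide.

## 5. Conclusions and open problems

The mistake bound of the Extended Closure Algorithm comes down to inequality (2), in which $m$ is a ceiling on the weight of the state and $d$ is the most that one noisy label can subtract from it.

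Auer and Cesa-Bianchi [4] asked about randomized versions of their algorithm. The argument above looks only at the change in weight on a single trial, and we do not know how much can be gained by applying it in expectation to a randomized deletion rule.

## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2(4) (1988) 319–342.

[2] P. Auer, On-line learning of rectangles in noisy environments, in: *Proceedings of the 6th Annual ACM Conference on Computational Learning Theory* (1993) pp. 253–261.

[3] P. Auer, Learning nested differences in the presence of malicious noise, Theoretical Computer Science 185(1) (1997) 159–175.

[4] P. Auer and N. Cesa-Bianchi, On-line learning with malicious noise and the closure algorithm, Annals of Mathematics and Artificial Intelligence 23 (1998) 83–99.

[5] S. Boucheron, Learnability from positive examples in the Valiant framework, Manuscript (1988), as cited in [4].

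[6] D. Dmitriev, H.E. Franck, C. Heinzler and A. Sanyal, Learning in an echo chamber: online learning with replay adversary, arXiv:2509.25135 (2025).

[7] D. Haussler, N. Littlestone and M.K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, Information and Computation 115(2) (1994) 248–292.

[8] D.P. Helmbold, R. Sloan and M.K. Warmuth, Learning nested differences of intersection-closed concept classes, Machine Learning 5(2) (1990) 165–196.

[9] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2(4) (1988) 285–318.

[10] B.K. Natarajan, On learning boolean functions, in: *Proceedings of the 19th ACM Symposium on the Theory of Computing* (1987) pp. 296–304.

[11] R.E. Tarjan, Amortized computational complexity, SIAM Journal on Algebraic and Discrete Methods 6(2) (1985) 306–318.
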